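# CANONICAL RANK OF GENERIC SCHOLES-LIKE TENSORS: SHARP ASYMPTOTICS IN EVERY FIXED DEGREE k ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Scholes-like tensor of degree $k$ is a linear combination of the $\binom dk$ products of $k$ out of $d$ nonscalar one-dimensional operators. It is proved that, for generic coefficients and $3\le k\le\sqrt d$, its canonical rank is $\frac1{k+1}\binom dk\,(1+\mathcal O(k^2/d))$. The upper bound is an explicit decomposition, valid for all coefficients. The lower bound holds for every $k$ and every interaction pattern: $M$ interactions with generic coefficients require at least $M/(k+1)$ rank-one terms. Its proof sweeps through the modes in random order and also gives an inequality of LYM type for spans of rank-one tensors. For fixed $k\ge3$ the generic complex border rank is smaller than the rank by a factor asymptotic to $d/(k+1)$. For $k=2$ the two rank bounds differ asymptotically by a factor of two.

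**Key words.** tensors, canonical rank, border rank, TT-format, many-body operators

**AMS subject classifications.** 15A69, 14N07, 65F99

## 1. Introduction

The *canonical rank* of a $d$-dimensional tensor is the least number of rank-one tensors that add up to it. For an operator on a tensor-product grid, it is the least $r$ in a representation

$$A=\sum_{s=1}^r A_{s,1}\otimes\cdots\otimes A_{s,d}.\tag{1.1}$$

The *border rank* is the least $r$ for which (1.1) can be satisfied with arbitrarily small error. Both numbers are hard to determine. The ranks of the tensor-train (TT) format [14], in contrast, are ranks of matrices. Comparisons of the two formats therefore tend to use the length of a convenient decomposition in place of the canonical rank.

One such comparison is made in [14, section 3.1] for *Scholes-like* operators, which arise from mixed second derivatives. They are the case $k=2$ of

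$$A=\sum_{i_1<\dots<i_k}\sigma_{i_1\dots i_k}W_{i_1}\cdots W_{i_k},\qquad W_i=I\otimes\cdots\otimes B_i\otimes\cdots\otimes I,\tag{1.2}$$

where $B_i$ occupies the $i$th place and is not a multiple of the identity. We call (1.2) a *Scholes-like tensor of degree $k$*. Laplace-like operators have degree 1, and $k$-spin Ising Hamiltonians have degree $k$.

For $k=2$ the TT-ranks are at most $2+\lfloor d/2\rfloor$ [14, 10]. The canonical rank is known when all coefficients are equal to 1: it is $\max\{k,d-k\}+1$ for $0<k<d$ [6]. For $k=2$, three terms then suffice for approximation [2]. It is remarked in [14] that no such estimate is available for general coefficients. This suggests the following questions:

- How many terms does (1.1) need when the coefficients in (1.2) are generic?
- Can the defining sum of $\binom dk$ terms always be shortened, and how?
- What is gained if an arbitrarily small error is allowed?

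The standard arguments leave a wide gap. A rank-one term has, in effect, $d+1$ parameters, so the generic rank is at least $\binom dk/(d+1)$. For fixed $k\ge3$ this is asymptotically the border rank (section 6), so no method that also bounds the border rank can do substantially better. In the other direction, one can decompose $\sigma$ into about $d^{k-1}/k!$ symmetric rank-one terms and convert each of them by interpolation, as in [15]. A conversion costs about $d$ terms, which brings us back to $\binom dk$.

Our main result is that, for generic coefficients and $3\le k\le\sqrt d$,

$$\operatorname{rank}A=\frac1{k+1}\binom dk\Big(1+\mathcal O\Big(\frac{k^2}d\Big)\Big)\tag{1.3}$$

over both $\mathbb R$ and $\mathbb C$. In an exact decomposition, a rank-one term can thus account for $k+1$ free coefficients on average, and for no more, however many modes it involves. The lower bound holds for all $k$. For $k=2$ we obtain only $d(d-1)/6\le\operatorname{rank}A\le d^2/3+\mathcal O(d)$, and Theorem 4.4 shows why our construction loses a factor of two there.

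Several ingredients are borrowed. Averaging over a random order is Lubell's proof of the LYM inequality [13]. The closest earlier result on dependent rank-one tensors is the splitting theorem of Lovitz and Petrov [12], which implies the case $k=0$ of Theorem 3.4. The passage to tangent spaces is Terracini's argument [11]. In the upper bound we use the constant-weight codes of Graham and Sloane [9] and Ben-Or's interpolation (see [16]). Codes were used to position tangent spaces in [5]. Writing a tensor as the difference of a perturbed and an unperturbed decomposition is the device of [3]; see [4] for recent work on maximal rank. These three papers concern the whole tensor space. Here the sum has to stay in a small subspace, so its higher-degree terms must cancel exactly.

## 2. Tensors as multilinear polynomials

Let $\mathcal P$ be the space of complex polynomials in $z_1,\dots,z_d$ of degree at most one in each variable. Let $\mathcal P_k$ be its subspace of total degree at most $k$, with $\mathcal P_{-1}=\{0\}$. We write $\partial_i=\partial/\partial z_i$ and $z_K=\prod_{i\in K}z_i$.

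In mode $i$, choose a linear map from matrices to $\operatorname{span}\{1,z_i\}$ with $I\mapsto1$ and $B_i\mapsto z_i$. These maps take (1.2) to

$$f=\sum_{|K|=k}\sigma_Kz_K,\tag{2.1}$$

and the maps $1\mapsto I$, $z_i\mapsto B_i$ take it back. Modewise linear maps do not increase rank or border rank, so it is enough to study $f$.

The $t$th unfolding of (2.1) splits into blocks according to the degree in the first $t$ variables. Hence, for fixed $k$, the TT-ranks satisfy

$$r_t\le\sum_{j=0}^k\min\Big\{\binom tj,\binom{d-t}{k-j}\Big\}=\mathcal O(d^{\lfloor k/2\rfloor}).\tag{2.2}$$

The rank-one tensors in $\mathcal P$ are the polynomials

$$P=\lambda\prod_{i\in S}(z_i-\zeta_i),\qquad\lambda\ne0.$$

We call $P$ a *product* and $S$ its *support*, so that $\deg P=|S|$. For a subspace $V\subseteq\mathcal P$, put

$$h_k(V)=\dim(V\cap\mathcal P_k)-\dim(V\cap\mathcal P_{k-1}).$$

This is the dimension of the space of degree-$k$ parts of the polynomials in $V\cap\mathcal P_k$.

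A shift $z\mapsto z+\xi$ commutes with differentiation and preserves supports, degrees, and top-degree parts. After a common shift and individual scalings, any finite list of products therefore takes the *normalized form*

$$P_s=\prod_{i\in S_s}(1+p_{si}z_i),\qquad p_{si}\ne0.\tag{2.3}$$

A property holds for *generic* coefficients if it holds outside the zero set of a nonzero polynomial. It then holds with probability one for real coefficients with a joint density. Ranks are taken over $\mathbb C$ unless stated otherwise, so the lower bounds also hold over $\mathbb R$.

## 3. Low-degree polynomials in the span of products

Fix $0\le k\le d$ and a list $P_1,\dots,P_N$ of products of the form (2.3), and let $V$ be their span. Products of high degree contribute to $h_k(V)$ only through cancellation. To limit this contribution, we switch the variables on one at a time.

### 3.1. A sweep through the modes

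Arrange the modes in some order, at positions $1,\dots,d$, and let $J_t$ be the set of the first $t$ modes, $0\le t\le d$. Denote by $f^{(t)}$ the result of setting $z_i=0$ for all $i\notin J_t$, and put $V^{(t)}=\{f^{(t)}:f\in V\}$.

A set $S$ of modes divides $\{0,\dots,d\}$ into $|S|+1$ intervals on which $S\cap J_t$ is constant. We call them the *gaps* of $S$. Define the *waiting time* $w_S(t)=u-t$, where $u$ is the first position after $t$ that holds a mode of $S$, and $u=d+1$ if there is none. In particular, $w_S(d+1)=0$.

Let $\tau_s$ be the least $t$ such that

$$P_s^{(t)}\notin\operatorname{span}\{P_1^{(t)},\dots,P_{s-1}^{(t)}\}+\mathcal P_{k-1},\tag{3.1}$$

and put $\tau_s=d+1$ if there is no such $t$.

**Lemma 3.1.** *For every order of the modes,*

$$\sum_{t=0}^dh_k(V^{(t)})\le\sum_{s=1}^Nw_{S_s}(\tau_s).$$

*Proof.* A linear relation modulo $\mathcal P_{k-1}$ survives when a variable is set to zero. Hence (3.1) holds exactly for $\tau_s\le t\le d$. It follows that, for each $t$, the polynomials $P_s^{(t)}$ with $\tau_s\le t$ form a basis of $V^{(t)}+\mathcal P_{k-1}$ modulo $\mathcal P_{k-1}$. Therefore $h_k(V^{(t)})$ is the dimension of the space $C$ of vectors $(c_s)_{\tau_s\le t}$ such that

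$$g=\sum_{\tau_s\le t}c_sP_s^{(t)}\in\mathcal P_k.$$

Call $s$ *active at time $t$* if $\tau_s\le t$ and none of the positions $\tau_s+1,\dots,t$ holds a mode of $S_s$. Each $s$ is active at exactly $w_{S_s}(\tau_s)$ times. It is thus enough to show that a vector $c\in C$ whose active entries vanish is zero.

Suppose that $X=\{s:c_s\ne0\}$ is nonempty. No $s\in X$ is active, so each has a mode of its support at some position in $(\tau_s,t]$. Let $u$ be the largest position not exceeding $t$ that holds a mode of $\bigcup_{s\in X}S_s$, and let $i$ be that mode. Then $\tau_s\le u-1$ and $P_s^{(t)}=P_s^{(u)}$ for all $s\in X$. Differentiation gives

$$\sum_{s\in X:\ i\in S_s}c_sp_{si}P_s^{(u-1)}=\partial_ig\in\mathcal P_{k-1}.$$

This is a nontrivial relation among the basis elements at time $u-1$, a contradiction. ∎

### 3.2. Averaging over the order

Now choose the order uniformly at random. The gap lengths of a set $S$ form a uniformly random composition of $d+1$ into $|S|+1$ positive parts. By symmetry,

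$$\text{each gap of }S\text{ has expected length }\frac{d+1}{|S|+1}.\tag{3.2}$$

The number $\tau_s$ depends on the order, so it might favor long gaps. However, it is a *stopping time*: whether $\tau_s\le t$ is decided by the first $t$ modes. The next lemma shows that this rules out any such advantage.

**Lemma 3.2.** *If $\theta\le\tau$ are stopping times with values in $\{0,\dots,d+1\}$, then $\mathbb E\,w_S(\tau)\le\mathbb E\,w_S(\theta)$ for every fixed set $S$.*

*Proof.* Condition on the first $t$ modes, and put $m=|S\setminus J_t|$ and $n=d-t$. By (3.2), applied to the remaining modes, the conditional expectation of $w_S(t)$ is

$$M_t=\frac{n+1}{m+1}.$$

Put $M_{d+1}=0$. If $m=0$, then $M_{t+1}=M_t-1$. If $m\ge1$, the next mode lies in $S$ with probability $m/n$, so the conditional expectation of $M_{t+1}$ is

$$\frac mn\cdot\frac nm+\frac{n-m}n\cdot\frac n{m+1}=\frac{n+1}{m+1}=M_t.$$

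Thus $(M_t)$ is a supermartingale. Conditioning on the events $\{\tau=t\}$ gives $\mathbb E\,w_S(\tau)=\mathbb EM_\tau$, and likewise for $\theta$. The optional stopping theorem gives $\mathbb EM_\tau\le\mathbb EM_\theta$. ∎

Taking $\theta=0$ and using Lemma 3.1 and (3.2), we obtain

$$\mathbb E\sum_{t=0}^dh_k(V^{(t)})\le(d+1)\sum_{s=1}^N\frac1{\deg P_s+1}.\tag{3.3}$$

The left side has a simple lower bound.

**Lemma 3.3.** *For every subspace $V\subseteq\mathcal P$,*

$$\mathbb E\sum_{t=0}^dh_k(V^{(t)})\ge\frac{d+1}{k+1}\,h_k(V).$$

*Proof.* Let $h=h_k(V)$. Gaussian elimination gives $f_1,\dots,f_h\in V\cap\mathcal P_k$ and $k$-element sets $K_1,\dots,K_h$ such that the coefficient of $z_{K_a}$ in $f_b$ is $\delta_{ab}$. The polynomials $f_a^{(t)}$ with $K_a\subseteq J_t$ lie in $V^{(t)}\cap\mathcal P_k$ and are independent modulo $\mathcal P_{k-1}$. The inclusion $K_a\subseteq J_t$ holds precisely on the last gap of $K_a$, so (3.2) completes the proof. ∎

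Lemma 3.3 and (3.3) give an inequality of LYM type.

**Theorem 3.4.** *For arbitrary products $P_1,\dots,P_N$,*

$$h_k(\operatorname{span}\{P_1,\dots,P_N\})\le\sum_{s=1}^N\frac{k+1}{\deg P_s+1}.$$

Equality holds, for example, for distinct monomials of degree $k$.

## 4. Lower bounds for the rank

### 4.1. Generic coefficients

When a product $P$ varies with its support fixed, its tangent space is spanned by $P$ and its partial derivatives. The nonzero derivatives are again products, so section 3 applies. To get the exact constant, we also use the fact that $\partial_iP$ cannot become independent of $P$ before mode $i$ is switched on.

**Lemma 4.1.** *If $\mathcal T$ is spanned by $r$ products and their first partial derivatives, then $h_k(\mathcal T)\le(k+1)r$.*

*Proof.* Normalize the products $P_1,\dots,P_r$ as in (2.3). Append to this list all the products

$$Q_{s,i}=P_s/(1+p_{si}z_i),\qquad i\in S_s.\tag{4.1}$$

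The extended list spans $\mathcal T$. Let $\tau_s$ and $\tau_{s,i}$ be its stopping times (3.1). Let $\theta_i$ be the position of mode $i$, which is also a stopping time.

For $t<\theta_i$ we have $Q_{s,i}^{(t)}=P_s^{(t)}$. Since $P_s$ comes earlier in the list, $\tau_{s,i}\ge\theta_i$. Lemma 3.2 gives

$$\mathbb E\,w_{S_s}(\tau_s)\le\mathbb E\,w_{S_s}(0),\qquad\mathbb E\,w_{S_s\setminus\{i\}}(\tau_{s,i})\le\mathbb E\,w_{S_s\setminus\{i\}}(\theta_i)=\mathbb E\,w_{S_s}(\theta_i).$$

The numbers $w_{S_s}(0)$ and $w_{S_s}(\theta_i)$, $i\in S_s$, are the lengths of all the gaps of $S_s$, so they add up to $d+1$. By Lemmas 3.3 and 3.1,

$$\frac{d+1}{k+1}\,h_k(\mathcal T)\le\mathbb E\sum_{t=0}^dh_k(\mathcal T^{(t)})\le r(d+1).\qquad∎$$

**Theorem 4.2.** *Let $\Sigma_r$ be the set of degree-$k$ parts of all polynomials in $\mathcal P_k$ of rank at most $r$. The Zariski closure of $\Sigma_r$ has dimension at most $(k+1)r$.*

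*Proof.* There are finitely many choices of supports $S_1,\dots,S_r$, so we may fix one. Consider the polynomial map

$$\Psi(\lambda,\zeta)=\sum_{s=1}^r\lambda_sP_s,\qquad P_s=\prod_{i\in S_s}(z_i-\zeta_{si}),$$

where $\lambda_s=0$ is allowed. Let $Z$ be one of the finitely many irreducible components of the algebraic set $\Psi^{-1}(\mathcal P_k)$. Let $\Phi$ send a point of $Z$ to the degree-$k$ part of its image under $\Psi$.

By generic smoothness, there is a smooth point of $Z$ at which the differential of $\Phi$ has rank $\dim\overline{\Phi(Z)}$. Let $\mathcal T$ be the space of Lemma 4.1 for the products at this point. Since

$$\frac{\partial\Psi}{\partial\lambda_s}=P_s,\qquad\frac{\partial\Psi}{\partial\zeta_{si}}=-\lambda_s\,\partial_iP_s,$$

the differential of $\Psi$ takes values in $\mathcal T$. On vectors tangent to $Z$ it also takes values in $\mathcal P_k$. Hence $\dim\overline{\Phi(Z)}\le h_k(\mathcal T)\le(k+1)r$. ∎

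Fixing the supports is the step that separates rank from border rank, since supports can shrink in a limit.

**Corollary 4.3.** *Let $\mathcal K$ be any family of $k$-element sets of modes. For generic $(\sigma_K)_{K\in\mathcal K}$ and every $g\in\mathcal P_{k-1}$,*

$$\operatorname{rank}\Big(\sum_{K\in\mathcal K}\sigma_Kz_K+g\Big)\ge\frac{|\mathcal K|}{k+1}.$$

*Proof.* If $(k+1)r<|\mathcal K|$, the closure of $\Sigma_r$ meets the coordinate space $\mathbb C^{\mathcal K}$ in a proper algebraic subset. ∎

*Remark.* The same bound holds for $H=\sum_{K\in\mathcal K}H_K$, where each $H_K$ is a generic operator on the modes in $K$. Indeed, the maps of section 2 send $H$ into $\mathcal P_k$, and the coefficient of $z_K$ is a nonzero linear function of $H_K$ alone.

### 4.2. Interactions that share at most one mode

For some patterns, (3.3) gives the rank exactly, with no genericity assumption.

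**Theorem 4.4.** *Let $k\ge3$, and let any two sets of the family $\mathcal K$ of $k$-element sets share at most one element. If $f=\sum_{K\in\mathcal K}\sigma_Kz_K+g$, with all $\sigma_K\ne0$ and $g\in\mathcal P_{k-1}$, then $\operatorname{rank}f\ge|\mathcal K|$. Equality holds for $g=0$.*

*Proof.* Let $f=\sum_{s=1}^r\lambda_sP_s$. A shift changes only $g$, so assume (2.3). Fix a mode $i$, and let $V_i$ be spanned by the products $Q_{s,i}$ of (4.1) with $i\in S_s$. Then $\partial_if\in V_i$.

Suppose that $i\in K\in\mathcal K$ and $(K\setminus\{i\})\cap J_t=\{j\}$. Let $D$ be the product of the $\partial_l$ over $l\in K\setminus\{i,j\}$. These modes lie outside $J_t$, so $(DQ_{s,i})^{(t)}$ is a scalar multiple of $Q_{s,i}^{(t)}$. Thus $(D\partial_if)^{(t)}\in V_i^{(t)}$. The set $K\setminus\{j\}$ has at least two elements and so lies in no other member of $\mathcal K$. Consequently,

$$(D\partial_if)^{(t)}=\sigma_Kz_j+\text{const}.$$

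Different sets $K$ containing $i$ give different $j$. Each of them therefore adds one to the lower bound for $h_1(V_i^{(t)})$ throughout the second gap of $K\setminus\{i\}$. This gap has expected length $(d+1)/k$. Applying (3.3) to $V_i$ in degree 1, we get

$$\frac{|\{K\in\mathcal K:i\in K\}|}k\le\sum_{s:\ i\in S_s}\frac1{|S_s|}.$$

Summation over $i$ yields $|\mathcal K|\le r$. For $g=0$ the defining sum attains this bound. ∎

## 5. Compression in the canonical format

For a set $U$ of $k+1$ modes, the single product

$$P_U=\prod_{i\in U}(z_i+\sigma_{U\setminus\{i\}})\equiv z_U+\sum_{i\in U}\sigma_{U\setminus\{i\}}z_{U\setminus\{i\}}\pmod{\mathcal P_{k-1}}\tag{5.1}$$

reproduces $k+1$ prescribed coefficients. It also creates the unwanted monomial $z_U$, which does not depend on $\sigma$. We choose the sets $U$ so that all these monomials can be removed together at little cost.

Following [9], let $\mathcal U$ consist of the $(k+1)$-element subsets of $\{1,\dots,d\}$ whose sum is divisible by $d$. Put $F=\sum_{U\in\mathcal U}z_U$.

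**Lemma 5.1.** *The real rank of $F$ is at most $(d+1)(kd+d+1)$.*

*Proof.* For all real $u,v$, the polynomial

$$G(u,v)=\prod_{i=1}^d(1+vu^iz_i)=\sum_Lv^{|L|}u^{\sum_{i\in L}i}z_L$$

is a product. Choose distinct real nodes $v_0,\dots,v_d$ and distinct real nodes $u_0,\dots,u_{(k+1)d}$. Solving two Vandermonde systems gives real weights with

$$\sum_b\beta_bv_b^j=\begin{cases}1,&j=k+1,\\0,&\text{otherwise},\end{cases}\qquad\sum_a\alpha_au_a^e=\begin{cases}1,&d\mid e,\\0,&\text{otherwise},\end{cases}$$

for $0\le j\le d$ and $0\le e\le(k+1)d$. The first set of weights selects the sets $L$ of size $k+1$, and the second selects among them the members of $\mathcal U$. Hence $F=\sum_{a,b}\alpha_a\beta_bG(u_a,v_b)$. ∎

The resulting procedure is Algorithm 1.

---

**Algorithm 1.** Canonical compression.

**Require:** $f\in\mathcal P_k$ with degree-$k$ coefficients $\sigma_K$.

**Ensure:** A list of products with sum $f$, of length bounded by (5.2).

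1. For each $U\in\mathcal U$, add the product $P_U$ of (5.1) to the list.
2. Add the terms of $-F$, using either its monomials or Lemma 5.1, whichever gives fewer terms.
3. Add the nonzero monomial terms of $R=f-\sum_{U\in\mathcal U}P_U+F$.

---

**Theorem 5.2.** *Let $1\le k\le d$ and $\rho=\frac1{k+1}\binom dk$. Every $f\in\mathcal P_k$ satisfies*

$$\operatorname{rank}f\le\rho+\min\{\rho,\,(d+1)(kd+d+1)\}+2\binom d{k-1}+\sum_{j<k}\binom dj.\tag{5.2}$$

*If $f$ is real, the same bound holds for its real rank.*

*Proof.* For a $k$-element set $K$ there is exactly one $i\in\{1,\dots,d\}$ with $i+\sum_{j\in K}j\equiv0\pmod d$. If $i\notin K$, then $K$ lies in exactly one member of $\mathcal U$. If $i\in K$, it lies in none, and we call $K$ *exceptional*. In particular $(k+1)|\mathcal U|\le\binom dk$, so steps 1 and 2 are covered by the first two terms of (5.2).

An exceptional set has the form $K'\cup\{i\}$ with $|K'|=k-1$ and $2i\equiv-\sum_{j\in K'}j\pmod d$. For each $K'$ this congruence has at most two solutions. So there are at most $2\binom d{k-1}$ exceptional sets. By (5.1), the remainder $R$ contains only their monomials and monomials of degree less than $k$. All three steps preserve real coefficients. ∎

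**Corollary 5.3.** *For $3\le k\le\sqrt d$ and generic coefficients, (1.3) holds with an absolute implied constant. For $k=2$ and generic coefficients,*

$$\frac{d(d-1)}6\le\operatorname{rank}A\le\frac{d(d-1)}3+3d+1.$$

*Proof.* The lower bounds are Corollary 4.3, and the upper bound for $k=2$ is (5.2). If $3\le k\le\sqrt d$, then $k\le d/3$, so

$$\binom d{j-1}\Big/\binom dj\le\frac{3k}{2d}\le\frac12,\qquad1\le j\le k.$$

The last two terms of (5.2) therefore total at most $\frac{6k}d\binom dk$. The second term is $\mathcal O(kd^2)$, which is also $\mathcal O(\frac kd\binom dk)$ because $\binom dk\ge\binom d3$. Division by $\rho$ gives (1.3). ∎

*Remark.* Some restriction on $k$ is necessary, since for $k=1$ the generic rank is $d=2\rho$ [6]. For $k=2$, any triples that cover each pair at most once satisfy the hypothesis of Theorem 4.4. Removing their monomials then costs one product per triple, even modulo $\mathcal P_2$. So no other choice of such triples makes step 2 cheaper.

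## 6. Approximation with arbitrary accuracy

For approximation, the parameter count gives the right order. The limits below extend the finite-difference construction of [2].

**Theorem 6.1.** *Let the coefficients in (1.2) be generic. For fixed $k\ge3$, the complex border rank is $d^{k-1}/k!+\mathcal O(d^{k-2})$. For $k=2$, it lies between $\ell$ and $\ell+2$, where*

$$\ell=\big\lceil d+\tfrac12-\tfrac12\sqrt{8d+1}\,\big\rceil.$$

*Proof.* Let $e_j(v)$ be the degree-$j$ part of $\prod_i(1+v_iz_i)$. Let $\omega_j$ be the least $m$ such that linear combinations of $m$ polynomials $e_j(v)$ are dense among the multilinear forms of degree $j$.

Products with nonzero constant term are dense among all products. So if (2.1) has border rank $r$, it is a limit of linear combinations of $r$ polynomials $e_k(v)$. For generic coefficients this forces $r\ge\omega_k$.

Conversely, let the degree-$k$ part of $f\in\mathcal P_k$ be $\sum_{s=1}^{\omega_k}\lambda_se_k(v_s)$. Then

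$$f=\varepsilon^{-k}\sum_s\lambda_s\prod_i(1+\varepsilon v_{si}z_i)+g_\varepsilon+\mathcal O(\varepsilon),\qquad g_\varepsilon\in\mathcal P_{k-1}.$$

Such $f$ are dense in $\mathcal P_k$. By induction on $k$, every element of $\mathcal P_k$ has border rank at most $\omega_0+\dots+\omega_k$.

Clearly $\omega_0=\omega_1=1$. The coefficients of $e_2(v)$ are the off-diagonal entries of $vv^\top$. By [8], the matrices $\Lambda\Lambda^\top+\Delta$, with $\Lambda$ of size $d\times m$, $m\le d$, and $\Delta$ diagonal, form a set of dimension $\min\{d(m+1)-\binom m2,\binom{d+1}2\}$. Hence $\omega_2=\ell$, the Ledermann bound of factor analysis.

For $j\ge3$, counting parameters gives $d\,\omega_j\ge\binom dj$. Also, $j!\,e_j(v)$ is the multilinear part of $(\sum_iv_iz_i)^j$. By the Alexander–Hirschowitz theorem [1], a generic form of degree $j\ge3$ in $d\ge6$ variables is a sum of $\lceil\binom{d+j-1}j/d\rceil$ such powers. Thus $\omega_j=d^{j-1}/j!+\mathcal O(d^{j-2})$, and the theorem follows. ∎

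By compactness, decompositions with fewer terms than the rank can converge to $A$ only if some of their terms grow without bound (cf. [7]). For fixed $k\ge3$, this happens over a range of lengths whose ends differ by a factor asymptotic to $d/(k+1)$.

Formula (3.11) of [14] also allows two different vectors $a,b$ in the interacting modes, with a vector $c$ in all the others. If $a,b,c$ are linearly independent, we write them as $x_i,y_i,1$ in mode $i$ and obtain

$$T=\sum_{i<j}\sigma_{ij}x_iy_j.\tag{6.1}$$

The substitution $x_i,y_i\mapsto z_i$ shows that the generic rank of $T$ is at least $d(d-1)/6$. Its border rank can be found exactly.

**Proposition 6.2.** *If $d\ge4$ and all $\sigma_{ij}$ are nonzero, then (6.1) has border rank $d+1$.*

*Proof.* We have

$$T=\lim_{\varepsilon\to0}\varepsilon^{-1}\Big(\sum_{i<d}x_i\prod_{j>i}(1+\varepsilon\sigma_{ij}y_j)-\sum_{i<d}x_i\Big).$$

The first sum has $d-1$ rank-one terms, and the second has border rank at most 2.

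For the lower bound, matricize $T$ with the odd modes as rows and the even modes as columns. The four parity classes of $(i,j)$ occupy blocks with disjoint rows and disjoint columns. The two blocks of equal parity have rank 1 each. The other two contain triangular submatrices with diagonal entries $\sigma_{i,i+1}$, for odd and even $i$ respectively. The matrix therefore has rank at least $2+(d-1)$. ∎

In particular, the three-term approximation for $\sigma_{ij}=1$ recalled in [14] holds for $a=b$ but does not extend to independent $a,b,c$.

## 7. Numerical example

Table 7.1 evaluates Corollary 4.3, (5.2), and (2.2) for $d=1000$. For $k=4$ the generic canonical rank is determined to within about 6%.

**Table 7.1.** *Bounds for generic Scholes-like tensors with $d=1000$.*

| $k$ | Terms in (1.2) | Rank at least | Rank at most | TT-ranks at most |
|---|---|---|---|---|
| 2 | 499,500 | 166,500 | 336,001 | 502 |
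| 3 | 166,167,000 | 41,541,750 | 47,046,252 | 1,002 |
| 4 | 41,417,124,750 | 8,283,424,950 | 8,787,432,452 | 125,752 |

The example in [14] has $d=19$, $k=2$, and 171 terms. Here $\mathcal U$ has 51 triples, and 18 pairs are exceptional. Algorithm 1 therefore returns at most $51+51+18+20=140$ terms for the operator (1.2). For generic coefficients at least 57 terms are necessary, while the complex border rank lies between 14 and 16.

## 8. Conclusion and future work

For every fixed degree $k\ge3$, the defining sum of a Scholes-like tensor can be shortened by a factor asymptotic to $k+1$, and for generic coefficients this factor is optimal. The generic canonical rank has order $d^k$, the complex border rank has order $d^{k-1}$, and the TT-ranks are $\mathcal O(d^{\lfloor k/2\rfloor})$.

The leading constant for $k=2$ remains open. Theorem 4.4 suggests, but does not prove, that the generic rank is asymptotic to $d^2/3$. Lemma 4.1 is sharp for the monomials $z_U$, $U\in\mathcal U$, so a proof would have to make further use of the cancellation among the products themselves. It would also be useful to find the sharp constant when several different operators act in each mode.
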